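# Prescribed convergence curves for the Newton square root iteration just beyond Pták's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liesen showed by Pták's nondiscrete induction that the Newton iteration for the square root of a matrix $A$, started at the identity, has error at most $2^{-k}$ in step $k$ if $\|I-A\|\le 1$. We study what can happen when this condition is violated by an arbitrarily small amount. Let $\varepsilon>0$ and $\beta>\sqrt2$, and let $k_0$ be sufficiently large. We show that every finite sequence $\tau_{k_0},\dots,\tau_m$ with $2^{-k+\beta\sqrt k}\le\tau_k\le1$, monotone or not, is exactly the sequence of errors in steps $k_0,\dots,m$ for some real matrix of sufficiently large order. This matrix has only the eigenvalue $1$, and it lies within $\varepsilon$ of a symmetric matrix satisfying the condition. For $\beta<1$ the statement is false. The reason is a dimension-free inequality: if all other errors are at most $R\,2^{-j}$, then the error in step $k\ge1$ is at most $R^{(1+o(1))\log_2R}\,2^{-k}$ as $R\to\infty$. This exponent is asymptotically optimal up to a factor of two.

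## 1. Introduction

In the 1970s Pták proposed to describe the convergence of an iteration by a function, and he carried out this program for Newton's method [9, 10]. Liesen [8] applied the idea to the iteration

$$X_0=I,\qquad X_{k+1}=\tfrac12\,(X_k+X_k^{-1}A),\quad k=0,1,2,\dots. \tag{1.1}$$

Call a square matrix $A$ *admissible* if it has no eigenvalue in $(-\infty,0]$. The iterates then converge to the principal square root [7, Theorem 6.9]. Using the spectral norm, we write

$$e_k(A)\equiv\|X_k-A^{1/2}\|,\qquad d_k(A)\equiv2^ke_k(A).$$

For $X_0=I$, Theorem 4.1 of [8] says that if $2t_0\equiv\|I-A\|\le1$, then

$$e_k(A)\le\sigma(\omega^{(k)}(t_0))\le2^{-k}. \tag{1.2}$$

Here $\omega^{(k)}$ is the $k$th iterate of $\omega(t)=\frac12t^2(t^2+\gamma^2)^{-1/2}$, $\sigma(t)=t-\gamma+(t^2+\gamma^2)^{1/2}$, and $\gamma=(1-2t_0)^{1/2}$. The first inequality is an equality on the set $\mathcal P$ of real symmetric matrices with eigenvalues in $[0,1]$; see [8, Corollary 4.2].

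Liesen observed initial stagnation for a nonnormal matrix that narrowly misses his condition. He asked for a rate of convergence that describes such behavior, and for versions of his theorem under weaker conditions. The scalar example $A=-\varepsilon$ shows that a weaker norm condition must be supplemented by other information, for instance about the eigenvalues. It says nothing about how a *convergent* iteration may behave.

The closest positive result we know is due to Blecher and Wang [3, Theorem 4.4]. They prove $e_k=O(2^{-k})$ for Hilbert space operators whose numerical range lies in a sector $|\arg z|\le\theta<\pi$. Pseudospectral bounds for the related sign iteration are given in [2]. The model for our negative result is the theorem of Greenbaum, Pták and Strakoš [5] that any nonincreasing convergence curve is possible for GMRES with any nonzero eigenvalues; see [4, 12] for extensions. We are not aware of an analogue for (1.1).

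This paper has three aims:

1. We show that for $\beta>\sqrt2$ every finite curve between $2^{-k+\beta\sqrt k}$ and $1$ that begins at a sufficiently large step $k_0$ is attained. The matrix has a single prescribed eigenvalue in $(0,1]$, and its distance from $\mathcal P$ is at most $4^{-k_0+\beta\sqrt{k_0}}$ (Theorem 3.5).
2. We bound one error in terms of the others, for every admissible matrix (Theorem 4.3).
3. We show that both the order $\sqrt k$ and the base $4$ in the first result are best possible (Corollary 4.5 and Proposition 4.6).

All results concern exact arithmetic, and the matrices in Theorem 3.5 are large.

Section 2 collects the basic identities and gives a small example. The construction is in Section 3 and the converse results are in Section 4. Section 5 discusses consequences and open questions.

## 2. The error functions of the Newton iteration

Let $s$ be a complex variable and $c=(1-s)/(1+s)$, so that $s=(1-c)/(1+c)$. We regard

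$$T_j\equiv\frac{c^{2^j}}{1-c^{2^j}},\qquad D_j\equiv2^{j+1}sT_j,\qquad W_j\equiv2^js+D_j$$

as functions of $s$ or of $c$, as convenient. One checks that

$$s^{-1}=1+2T_0,\qquad D_0=1-s,\qquad D_{j+1}W_j=D_j^2. \tag{2.1}$$

Substituting $S=A^{1/2}$ for $s$ gives the classical error formula (cf. [3, (4.7)])

$$D_j(S)=2^j(X_j-S),\qquad W_j(S)=2^jX_j.$$

Thus $d_j(A)=\|D_j(S)\|$. For $|c|=e^{-x}<1$ we have

$$|D_j|\le\frac{2^{j+1}|s|}{e^{2^jx}-1}\le\frac{2|s|}{x}. \tag{2.2}$$

In particular, $0\le D_j\le1$ for $0\le c<1$, where $s=\tanh(x/2)$; cf. [3, Lemma 4.1].

With $N=2^j$ and the even polynomials

$$P_j\equiv\frac{(1+s)^N+(1-s)^N}{2},\qquad Q_j\equiv\frac{(1+s)^N-(1-s)^N}{2Ns}$$

we have

$$D_j=\frac{(1-s)^N}{Q_j},\quad W_j=\frac{P_j}{Q_j},\quad Q_{j+1}=P_jQ_j,\quad 2D_j-D_{j+1}=\frac{(1-s^2)^N}{Q_{j+1}}. \tag{2.3}$$

Let $\mathcal O$ be the real algebra of functions that are holomorphic in $|c|<1$ and have real Taylor coefficients. It contains $s$, $s^{-1}$, and all $T_j$ and $D_j$.

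**Lemma 2.1.** *Let $0\le y\le1$.*

*(a) If $|s|\le2^{-j}y$, then $|P_j-1|$ and $|Q_j-1|$ are at most $1-e^{-y}$. Moreover, $|D_j|\le e^{2y}$ and $|W_j|\ge e^{-2y}$.*

*(b) If a seminorm on $\mathcal O$ satisfies $\|sf\|_*\le2^{-j}y\|f\|_*$ for all $f$, then $\|D_jf\|_*\le e^{2y}\|f\|_*$ for all $f$.*

*Proof.* The coefficients of $P_j-1$ and $Q_j-1$ are majorized by those of $\cosh(Ns)-1$, and $\cosh y-1\le1-e^{-y}$ on $[0,1]$. Since $(1+y/N)^N\le e^y$ and $2-e^{-y}\le e^y$, part (a) follows from (2.3). The same estimates give

$$e^{-y}\|D_jf\|_*\le\|Q_jD_jf\|_*=\|(1-s)^Nf\|_*\le e^y\|f\|_*.\qquad\square$$

If the first prescribed step may depend on the curve and the eigenvalues are left free, then small matrices already produce arbitrary behavior.

**Proposition 2.2.** *Let $\tau_0,\dots,\tau_m>0$. For every sufficiently large $k$ there is a real matrix $A$ of order $m+3$ with positive eigenvalues such that $e_{k+j}(A)=\tau_j$ for $j=0,\dots,m$, and $\|A\|=O(2^{-k})$.*

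*Proof.* For $x>0$ and $k\to\infty$, the value of $2^{-j}D_{k+j}$ at $s=2^{-k}x$ tends to $\phi_j(x)\equiv2x/(e^{2^{j+1}x}-1)$. The functions $1,x,\phi_0,\dots,\phi_m$ have different orders of growth, so they are linearly independent on some set of positive nodes $x_1,\dots,x_{m+3}$. Hence the matrix of divided differences

$$\Phi=(\phi_j[x_1,x_i,x_{m+3}])_{0\le j\le m,\ 2\le i\le m+2}$$

is nonsingular. For $z\in\mathbb R^{m+1}$ put $b=\Phi^{-1}z$ and $A=S^2$, where

$$S=2^{-k}\begin{bmatrix}x_1&2^{k/2}b^T&0\\0&\operatorname{diag}(x_2,\dots,x_{m+2})&2^{k/2}\mathbf 1\\0&0&x_{m+3}\end{bmatrix}.$$

The upper right entry of $X_{k+j}-S$ tends to $z_j$ and all other entries tend to zero, uniformly for bounded $z$. So $\Psi_k(z)\equiv(e_{k+j}(A))_j$ converges uniformly to $z$ on a small closed ball around $\tau$. For large $k$, Brouwer's theorem gives a fixed point of $z\mapsto\tau+z-\Psi_k(z)$ in this ball. $\square$

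The corner entry above is a linear functional that distinguishes between the $D_j$. To prescribe arbitrarily long curves from a fixed step on, we need a functional that also annihilates their products.

## 3. Matrices with prescribed convergence curves

### 3.1. A functional that isolates one step

Fix $k\ge2$ and put $n=k-1$. Write $[c^q]f$ for the coefficient of $c^q$ in $f$, and define on $\mathcal O$

$$\ell(f)\equiv2^{-k-1-n(n+1)/2}\,[c^{3\cdot2^n-1}]\Big(f\,s^{-k}\,(1-c^{2^n})\prod_{j=1}^n(1-c^{2^j})\Big). \tag{3.1}$$

The product is a Prouhet–Thue–Morse polynomial. The vanishing in the next lemma is an instance of the Euler–Jacobi residue theorem [6, Chapter 5], but we give a direct proof.

**Lemma 3.1.** *We have $\ell(D_k)=1$. If $w$ is a product of at most $k$ factors from $\{s\}\cup\{D_j:j\ne k\}$, with repetitions and the empty product allowed, then $\ell(w)=0$.*

*Proof.* Define $\mathcal L:\mathcal O\to\mathcal O$ by

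$$(\mathcal Lf)(c^2)=\frac{1-c^2}{2c}\,\big(f(c)-f(-c)\big).$$

Then $[c^q](g\,\mathcal Lf)=[c^{2q+1}]\big(g(c^2)(1-c^2)f\big)$. Applying this $n$ times yields

$$\ell(f)=2^{-k-1-n(n+1)/2}\,[c^2]\big((1-c)\,\mathcal L^n(s^{-k}f)\big). \tag{3.2}$$

We have $\mathcal L1=0$, $\mathcal LT_0=1$ and $\mathcal L(T_{j+1}f)=T_j\mathcal Lf$. The identity $T_0^2=T_1(2T_0+1)$ gives

$$\mathcal LT_0^{a+2}=T_0\,(2\mathcal LT_0^{a+1}+\mathcal LT_0^a).$$

Thus, for $a\ge1$, $\mathcal LT_0^a$ is a polynomial in $T_0$ with leading term $2^{a-1}T_0^{a-1}$. Consequently $\mathcal L$ maps polynomials of total degree at most $p$ in $T_0,\dots,T_i$, where $i\ge1$, to polynomials of total degree at most $p-1$ in $T_0,\dots,T_{i-1}$.

If $w$ has a factor $D_j$ with $j>k$, then $w$ is divisible by $c^{4\cdot2^n}$, and $\ell(w)=0$ by (3.1). Otherwise $s^{-k}w$ is a polynomial of degree at most $n+1$ in $T_0,\dots,T_n$, by (2.1). Then $\mathcal L^n(s^{-k}w)$ is a combination of $1$ and $T_0$. Since $(1-c)T_0=c$, formula (3.2) gives $\ell(w)=0$.

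Finally, $s^{-k}D_k=2^{k+1}T_k(1+2T_0)^n$ is mapped by $\mathcal L^n$ to $2^{k+1+n(n+1)/2}T_1$, and $[c^2]((1-c)T_1)=1$. $\square$

Put $r=\exp(-2^{-n})$ and $u=2^ks$. By Cauchy's formula $\ell(f)=\int f\,d\mu$, where $\mu$ is the measure on $|c|=r$ whose density with respect to normalized arc length is

$$\kappa=2^{-k-1}\,c^{1-3\cdot2^n}\,\frac{1-c^{2^n}}{s}\,\prod_{j=1}^n\frac{1-c^{2^j}}{2^js}.$$

On this circle (2.2) gives $|D_j|\le|u|\,t/(e^t-1)$ with $t=2^{j-n}$. For $j>k$ the numbers $t/(e^t-1)$ have sum less than $1$. Therefore

$$|D_j|\le|u|\quad(j\ge0),\qquad |u|+\sum_{j\ne k}|D_j|\le(k+2)|u|. \tag{3.3}$$

**Lemma 3.2.** *For integers $0\le p\le k-2$ we have $\int|u|^p\,d|\mu|\le21\cdot2^{(p+1)(p+2)/2}$.*

*Proof.* We have $|1-c^{2^j}|\le2$ and $|1-c^{2^j}|\le2^j|1-c|\le2^{j+1}|s|$. So the $j$th factor of the product in $\kappa$ has modulus at most $2\min\{1,2^{k-j}/|u|\}$. Using the second entry of the minimum for $k-j=1,\dots,p+1$, we get

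$$|\kappa|\le e^3\,2^n\,2^{(p+1)(p+2)/2}\,|u|^{-p-2}.$$

By Parseval's identity for $s^{-1}=1+2c+2c^2+\cdots$, the mean of $|u|^{-2}$ over the circle is

$$4^{-k}\Big(1+\frac{4r^2}{1-r^2}\Big)\le4^{-k}(1+2^k)\le2^{-n}.\qquad\square$$

Now let $L$ be an integer with $7\le L\le k-2$, and put

$$R\equiv(k+2)\,2^{L+1},\qquad M\equiv2^{L(L-3)/2},\qquad\eta\equiv2^{-k}R. \tag{3.4}$$

Let $\Gamma$ be the part of the circle on which $|u|\le2^L$. Since $|u|\le1$ at $c=r$ and $|u|$ increases with $|\arg c|$, this is a closed arc through $r$, symmetric about the real axis. The truncated functional $\ell_\Gamma(f)\equiv\int_\Gamma f\,d\mu$ is therefore real on $\mathcal O$.

Consider all finite words $w$ in the letters $u/R$ and $D_j/R$, $j\ne k$, including the empty word. Each word is evaluated as the product of its letters. Define

$$\|f\|_*^2\equiv\sum_w\ell_\Gamma(wf)^2.$$

**Lemma 3.3.** *The seminorm $\|\cdot\|_*$ satisfies*

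$$|\ell_\Gamma(f)|\le\|f\|_*\le2\int_\Gamma|f|\,d|\mu|,\qquad\|sf\|_*\le\eta\|f\|_*,\qquad\|D_jf\|_*\le R\|f\|_*\quad(j\ne k).$$

*Moreover, $\|1\|_*\le84/M$ and $\ell_\Gamma(D_k)\ge1/2$.*

*Proof.* By (3.3), the moduli of all words of length $p$ add up to at most $2^{-p}(|u|/2^L)^p$ on the circle. This gives the upper bound for $\|f\|_*$, and the empty word gives the lower bound. Appending a letter is an injective map on words, so multiplication by a letter does not increase the seminorm.

By Lemma 3.2,

$$\theta\equiv\int(|u|/2^L)^L\,d|\mu|\le42/M.$$

We claim that the sum of $|\ell_\Gamma(w)|$ over the words of length $p$ is at most $2^{-p}\theta$. For $p\ge L$ this holds because $|u|/2^L\le1$ on $\Gamma$. For $p<L$, Lemma 3.1 shows that $-\ell_\Gamma(w)$ is the integral of $w$ over the rest of the circle, where $|u|/2^L\ge1$, and the claim follows again. Hence $\|1\|_*\le2\theta$.

In the same way, $\ell(D_k)=1$ and $|D_k|\le|u|$ give

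$$|1-\ell_\Gamma(D_k)|\le2^L\theta\le42\cdot2^{-L(L-5)/2}<\tfrac12.\qquad\square$$

### 3.2. A matrix with one large error

We turn the seminorm into a matrix by passing to a finite-dimensional quotient, as one does for the model operators in [11]. That the spectrum can be collapsed to one point at little cost is in the spirit of the approximation by nilpotents in [1]. No results from these papers are needed.

**Theorem 3.4.** *Let $7\le L\le k-2$ be integers and let $R,M,\eta$ be as in (3.4). Let $0<\lambda\le1$ and $R\le d\le M/256$. Then there is a real matrix $A$ whose only eigenvalue is $\lambda$ such that:*

1. *$d_k(A)=d$, and $d_j(A)\le R$ for all $j\ne k$;*
2. *$d_j(A)\le\exp(2^{j+1}\eta)$ whenever $2^j\eta\le1$;*
3. *$\|A-H\|\le\eta^2$ for some $H\in\mathcal P$.*

*Proof.* Let $c_0\in[0,1)$ correspond to $s=\sqrt\lambda$, and let $K$ be the union of $\Gamma$ and the real segment joining $c_0$ to $r$. On the segment, $0<s\le1$ and $0\le D_j\le1$. On $\Gamma$, $|s|\le\eta/2$ and $|D_j|\le R/2$. Together with Lemma 2.1(a), this shows that the inequalities

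$$|D_j|\le R\ \ (j\ge0),\qquad|D_j|\le\exp(2^{j+1}\eta)\ \ (2^j\eta\le1),\qquad\operatorname{dist}(s^2,[0,1])\le\eta^2 \tag{3.5}$$

hold strictly on $K$. Since $D_j\to0$ locally uniformly in $|c|<1$, they all hold on some connected open neighborhood $\Omega$ of $K$ with compact closure in the unit disc.

For $t\ge0$ define an inner product norm on $\mathcal O$ by

$$\|f\|_t^2\equiv t\,\|f\|_*^2+\int_\Omega|f|^2,$$

where the integral is with respect to area in the $c$-plane. Convergence in this norm implies locally uniform convergence in $\Omega$, so the ideal $(c-c_0)^\nu\mathcal O$ is closed. With the quotient norm,

$$V_\nu\equiv\mathcal O/(c-c_0)^\nu\mathcal O$$

is a real Euclidean space of dimension $\nu$. Let $S$ be the matrix of multiplication by $s$ in an orthonormal basis of $V_\nu$, and let $A=S^2$. The only eigenvalue of $S$ is $\sqrt\lambda$. Thus $S=A^{1/2}$, and $D_j(S)$ represents multiplication by $D_j$.

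*Upper bounds.* A bound for a multiplication operator on $\mathcal O$ passes to the quotient. Hence Lemma 3.3, Lemma 2.1(b) and (3.5) give $d_j(A)\le R$ for $j\ne k$, as well as item 2, for all $t$ and $\nu$.

For item 3, embed $\mathcal O$ isometrically in the real Hilbert space $\mathcal H\oplus L^2(\Omega)$, where $\mathcal H$ is the Hilbert space generated by the seminorm $\sqrt t\,\|\cdot\|_*$. Identify $V_\nu$ with the orthogonal complement of the ideal in the closure of $\mathcal O$. Then $A$ is the compression of multiplication by $s^2$ to this subspace. Let $h(c)$ be the point of $[0,1]$ nearest to $s^2$. On $\mathcal H\oplus L^2(\Omega)$, multiplication by $s^2$ differs from the selfadjoint operator $0\oplus h$ by at most $\eta^2$. The compression of $0\oplus h$ is the required $H$.

*The error in step $k$.* First let $t=M^2$, so that $\|1\|_t^2\le84^2+\pi<85^2$. Suppose that for every $\nu$ the class of $D_k$ in $V_\nu$ has a representative $f_\nu$ with $\|f_\nu\|_t\le M/3$. The $f_\nu$ are bounded in $L^2(\Omega)$, so they form a normal family. Every limit function has the same Taylor series at $c_0$ as $D_k$. Since $\Omega$ is connected, $f_\nu\to D_k$ uniformly on $\Gamma$. But then

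$$M/3\ge\|f_\nu\|_t\ge M|\ell_\Gamma(f_\nu)|\longrightarrow M\ell_\Gamma(D_k)\ge M/2,$$

a contradiction. We may therefore fix $\nu$ such that the class of $D_k$ has norm at least $M/3$. Applying $D_k(S)$ to the class of $1$ gives $d_k(A)\ge M/255>d$.

For the same $\nu$ and $t=0$, (3.5) gives $d_k(A)\le R\le d$. Since $\Gamma$ is compact in $\Omega$, the seminorm $\|\cdot\|_*$ is bounded by a multiple of $\|\cdot\|_0$. Thus the quotient norm, and with it $d_k(A)$, depends continuously on $t$. For some $t\in[0,M^2]$ we obtain $d_k(A)=d$. $\square$

### 3.3. A theorem on prescribed curves

Direct sums of these matrices give our main result.

**Theorem 3.5.** *For every $\beta>\sqrt2$ there is an integer $k_\beta$ with the following property. Let $k_\beta\le k_0\le m$ and $0<\lambda\le1$, and let*

$$2^{-k+\beta\sqrt k}\le\tau_k\le1,\qquad k=k_0,\dots,m.$$

*Put $\eta_0\equiv2^{-k_0+\beta\sqrt{k_0}}$. Then there is a real matrix $A$ whose only eigenvalue is $\lambda$ such that:*

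1. *$e_k(A)=\tau_k$ for $k=k_0,\dots,m$;*
2. *$e_j(A)\le2^{-j}\exp(2^{j+1}\eta_0)$ for $0\le j\le k_0-\beta\sqrt{k_0}$;*
3. *$\|A-H\|\le\eta_0^2$ for some $H\in\mathcal P$, and hence $\|I-A\|\le1+\eta_0^2$.*

*Proof.* Let $L_k=\lceil\sqrt{2k}\,\rceil+2$, and define $R_k,M_k,\eta_k$ by (3.4). Then

$$\log_2R_k=\sqrt{2k}+O(\log k),\qquad L_k(L_k-3)\ge2k+\sqrt{2k}-2.$$

Choose $k_\beta$ so that, for $k\ge k_\beta$, the function $k-\beta\sqrt k$ is increasing and

$$7\le L_k\le k-2,\qquad M_k\ge2^{k+8},\qquad\log_2R_k\le\beta\sqrt{k-\log_2R_k},\qquad2^{\beta\sqrt k}\ge e^2.$$

For $k=k_0,\dots,m$, Theorem 3.4 applies with $d=2^k\tau_k$ and gives a matrix $A_k$ with $e_k(A_k)=\tau_k$.

Let $k_0\le j\le m$ and $j\ne k$. If $j\ge k-\log_2R_k$, then $d_j(A_k)\le R_k\le2^{\beta\sqrt j}$. Otherwise $2^j\eta_k\le1$, and $d_j(A_k)\le e^2\le2^{\beta\sqrt j}$. In both cases $e_j(A_k)\le\tau_j$.

The error for a direct sum is the maximum of the errors for its blocks. So $A=A_{k_0}\oplus\dots\oplus A_m$ satisfies item 1. Items 2 and 3 follow from Theorem 3.4 and $\eta_k\le\eta_0$. $\square$

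Note that $k_\beta$ and $\eta_0$ depend neither on the curve nor on its length. By item 2, the iteration almost obeys the bound $2^{-k}$ until shortly before step $k_0$. After that it may stagnate or oscillate for as long as we wish.

## 4. Limits on the attainable curves

For normal matrices an isolated large error cannot occur. With $z=c^{2^{k-1}}$ we have

$$\frac{D_k}{D_{k-1}}=\frac{2z}{1+z},\qquad\frac{D_k}{D_{k+1}}=\frac{1+z^2}{2z^2}.$$

Distinguishing $|z|\le\frac12$ from $|z|>\frac12$ gives $d_k\le\frac52\max\{d_{k-1},d_{k+1}\}$ for admissible normal $A$. We now derive a substitute for this inequality that holds without normality.

### 4.1. A bound on an isolated error

Let $A$ be admissible, $k\ge1$ and $n=k-1$. Assume that

$$d_j(A)\le R\qquad\text{for }j=0,\dots,k-1\text{ and }j=k+1. \tag{4.1}$$

In this subsection $R\ge256$ is arbitrary, $L=\log_2R$, and $C$ denotes absolute constants. For a rational function $f$ of $s$ we abbreviate $\|f\|=\|f(A^{1/2})\|$. All functions to which this is applied have their finite poles on the imaginary axis. Put $F_j\equiv D_j-D_{j+1}$ for $0\le j<n$. Then $\|F_j\|\le2R$, and (2.1) can be written as

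$$2^js\,D_{j+1}=D_jF_j. \tag{4.2}$$

The first lemma shows that $2^js$, whose norm may be huge, acts like an operator of moderate size in the presence of a factor $D_j$.

**Lemma 4.1.** *For $0\le j\le n$ and integers $q\ge0$ we have $\|s^qD_j\|\le R\,(4qR\,2^{-j})^q$, where $0^0=1$.*

*Proof.* We use induction on $q$. The case $q=0$ is (4.1), and the case $j=0$ follows from $\|s\|=\|1-D_0\|\le2R$. Otherwise write $q-1=a+b$ with $0\le a,b\le q/2$. By (4.2) and the induction hypothesis,

$$\|s^qD_j\|\le2^{1-j}\,\|s^aD_{j-1}\|\,\|s^bF_{j-1}\|\le4R^2\,2^{-j}\,(4qR\,2^{-j})^{q-1}.\qquad\square$$

Define the divided difference $\delta_\zeta f\equiv(f(s)-f(\zeta))/(s-\zeta)$. It obeys the product rule $\delta_\zeta(fg)=g(\zeta)\,\delta_\zeta f+f\,\delta_\zeta g$. If $f$ is holomorphic on $|\zeta|\le\rho$ and $\nu\ge1$, then

$$f=\sum_{q<\nu}\alpha_q\Big(\frac s\rho\Big)^q+\Big(\frac s\rho\Big)^\nu g,\qquad|\alpha_q|\le\max_{|\zeta|=\rho}|f(\zeta)|,\qquad\|g\|\le\rho\max_{|\zeta|=\rho}\|\delta_\zeta f\|. \tag{4.3}$$

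Here the sum is the Taylor polynomial, and comparing power series shows that

$$g=\frac{\rho^\nu}{2\pi i}\oint_{|\zeta|=\rho}\zeta^{-\nu}\,\delta_\zeta f\,d\zeta.$$

The quantity we need to control is

$$G\equiv\max_{0\le j\le n}\ \max_{|\zeta|\le2^{-j}}2^{-j}\|\delta_\zeta D_j\|.$$

It is finite by continuity, and $G\ge1$ because $\delta_\zeta D_0=-1$.

**Lemma 4.2.** *We have $G\le R^{L+2\log_2L+C}$.*

*Proof.* Let $\varphi_p$ be the largest norm of a product $F_{t_1}\cdots F_{t_p}$ with $0\le t_1<\dots<t_p<n$. Put $\varphi_0=1$, and $\varphi_p=0$ for $p>n$. We bound $G$ in terms of the $\varphi_p$, and then the $\varphi_p$ in terms of $G$.

*Step 1.* Applying $\delta_\zeta$ to $D_{t+1}W_t=D_t^2$ gives

$$W_t(\zeta)\,\delta_\zeta D_{t+1}=(D_t(\zeta)+F_t)\,\delta_\zeta D_t-2^tD_{t+1}.$$

Therefore

$$\delta_\zeta D_j=-\sum_{i=0}^jB_i\prod_{t=i}^{j-1}\frac{D_t(\zeta)+F_t}{W_t(\zeta)},\qquad B_0=1,\quad B_i=\frac{2^{i-1}D_i}{W_{i-1}(\zeta)}.$$

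Let $|\zeta|\le2^{-j}$ and expand the products. By Lemma 2.1(a) and $\sum_{t<j}2^{t-j}<1$, the factors $D_t(\zeta)$ and $1/W_t(\zeta)$ contribute at most $e^4$ to each term. Since $\sum_{l\ge0}2^{-l}\binom lp=2$, we obtain

$$G\le e^4R\sum_{l\ge0}2^{-l}\sum_{p\ge0}\binom lp\varphi_p\le110R\sum_{p\ge0}\varphi_p. \tag{4.4}$$

*Step 2.* For $p\ge1$ let $\nu=\lceil4Lp\rceil$ and $h=\lceil\log_2(16\nu R)\rceil$. We claim that

$$\varphi_p\le2^{16-p}(4R)^h+\frac{2^{-p}G}{220R}. \tag{4.5}$$

For $p\le h$ this follows from $\varphi_p\le(2R)^p$. For $p>h$ consider indices $t_1<\dots<t_p$, and put

$$a=p-h,\qquad f=F_{t_1}\cdots F_{t_a},\qquad\rho=2^{-t_a-1}.$$

We have $F_t(0)=0$, and Lemma 2.1(a) gives $|F_t(\zeta)|\le16$ for $|\zeta|\le2^{-t-1}$. By the Schwarz lemma, $|F_t(\zeta)|\le2^{4+t-t_a}$ for $t\le t_a$ and $|\zeta|\le\rho$. Together with the product rule, this shows that on $|\zeta|=\rho$

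$$|f(\zeta)|\le2^{4a-a(a-1)/2}\le2^{15-a},\qquad\rho\,\|\delta_\zeta f\|\le2a(2R)^{a-1}G.$$

Since $t_p\ge t_a+h$, Lemma 4.1 yields

$$\|(s/\rho)^qF_{t_p}\|\le2R\,(8\nu R\,2^{-h})^q\le2R\cdot2^{-q},\qquad0\le q\le\nu.$$

Multiply the expansion (4.3) of $f$ by $F_{t_p}$, and bound each of the remaining $h-1$ factors by $2R$. The result is

$$\|F_{t_1}\cdots F_{t_p}\|\le(2R)^h\big(2^{16-a}+2^{1-\nu}a(2R)^{a-1}G\big)\le2^{16-p}(4R)^h+2^{-\nu}p\,(2R)^pG.$$

As $2^\nu\ge R^{4p}\ge220R\,p\,(4R)^p$, this proves (4.5).

*Step 3.* We have $(4R)^h=(2^h)^{L+2}\le(160LpR)^{L+2}$ and $\sum_{p\ge1}p^{L+2}2^{-p}\le(CL)^{L+2}$. Inserting (4.5) into (4.4) gives

$$G\le CR\,(CL^2R)^{L+2}+G/2.$$

The assertion follows because $L^{2L}=R^{2\log_2L}$. $\square$

It remains to pass from $G$ to $D_k$. Write $y=D_n$ and $v=2^ns$. By (2.1),

$$D_k(v+y)=y^2,\qquad D_k^2=D_{k+1}(2v+D_k).$$

Multiplying the first identity by $v^2-vy+y^2$ and the second by $y(v+y)$, we find

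$$D_k(v^3+y^3)=y^2(v^2-vy+y^2),\qquad D_ky^3=D_{k+1}\,y\,(2v^2+2vy+y^2).$$

Lemma 4.1 gives $\|vy\|\le4R^2$ and $\|v^2y\|\le64R^3$. Since $\|D_{k+1}\|\le R$, both $\|D_ky^3\|$ and $\|D_kv^3\|$ are at most $CR^4$.

The function $(1-y)^3$ vanishes to third order at $s=0$. By (4.3) with $\rho=2^{-n}$ and $\nu=3$, it equals $v^3g$ with $\|g\|\le3(2R)^2G$. Expanding $1=(y+(1-y))^5$ gives fixed quadratic polynomials $\pi_1,\pi_2$ with $1=y^3\pi_1(y)+(1-y)^3\pi_2(y)$. Hence

$$\|D_k\|=\|D_ky^3\,\pi_1(y)+D_kv^3\,g\,\pi_2(y)\|\le CR^8G.$$

The range $2\le R<256$ is covered by enlarging $C$. With Lemma 4.2 we have proved the following result.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for every admissible matrix $A$, every $k\ge1$ and every $R\ge2$, the bounds (4.1) imply*

$$d_k(A)\le R^{\log_2R+2\log_2\log_2R+C}.$$

### 4.2. Sharpness of the construction

**Corollary 4.4.** *Let $\mathcal M(R)$ be the supremum of $d_k(A)$ over all $k\ge1$ and all admissible $A$ with $d_j(A)\le R$ for all $j\ne k$. Then, as $R\to\infty$,*

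$$R^{(1/2-o(1))\log_2R}\le\mathcal M(R)\le R^{(1+o(1))\log_2R}.$$

*Proof.* The upper bound is Theorem 4.3. For the lower bound use Theorem 3.4 with $k=2L$ and $d=M/256$, where $L$ is the largest integer with $(2L+2)2^{L+1}\le R$. $\square$

The next corollary shows that Theorem 3.5 fails for $\beta<1$. This is so even if items 2 and 3 and the prescribed eigenvalue are replaced by an arbitrary bound on $\|A\|$.

**Corollary 4.5.** *Fix $0<\beta<1$, $k_0\ge0$ and $B>0$. If $k$ is sufficiently large, then no admissible matrix with $\|A\|\le B$ satisfies*

$$e_k(A)=1\qquad\text{and}\qquad e_j(A)\le2^{-j+\beta\sqrt j}\quad(k_0\le j\le k+1,\ j\ne k).$$

*Proof.* Suppose that $A$ is such a matrix, with $k\ge k_0+2$, and let $S=A^{1/2}$. We first bound the errors before step $k_0$.

The polynomials $(1-s^2)^{2^{k_0}}$ and $Q_{k_0+1}$ are coprime as polynomials in $s^2$. By Bézout's identity and (2.3), there are polynomials $a,b$, depending only on $k_0$, such that

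$$Q_{k_0+1}(S)^{-1}=a(A)\,\big(2D_{k_0}(S)-D_{k_0+1}(S)\big)+b(A).$$

The norm of this matrix is therefore bounded in terms of $k_0$ and $B$. For $j\le k_0$ the polynomial $Q_j$ divides $Q_{k_0+1}$, and all $P_j,Q_j$ are even. So the iterates $X_j=2^{-j}P_j(S)Q_j(S)^{-1}$ are bounded in the same sense. Since $e_j\le\|X_j-X_{k_0}\|+e_{k_0}$, so are $d_0,\dots,d_{k_0}$.

For large $k$, (4.1) thus holds with $R=2^{\beta\sqrt{k+1}}$. Theorem 4.3 then gives

$$k=\log_2d_k(A)\le\beta^2k+O(\sqrt k\log k),$$

which is false for large $k$. $\square$

Finally we consider the distance $4^{-k_0+\beta\sqrt{k_0}}$ in Theorem 3.5. Here the majorant argument of [8, 10] suffices, run for finitely many steps with a negative $\gamma^2$.

**Proposition 4.6.** *If $A$ is admissible and $\|I-A\|\le1+4^{-k-1}$, then $|e_{k+1}(A)-e_k(A)|\le2^{-k}$.*

*Proof.* Let $\xi_j$ be the iterates (1.1) for the scalar $-4^{-k-1}$, that is, the values of $2^{-j}P_j/Q_j$ at $s=i\,2^{-k-1}$. By Lemma 2.1(a), $\xi_j>0$ for $j\le k+1$. Hence $\xi_{j+1}\le\xi_j/2$ for $j\le k$.

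The increments $E_j=X_{j+1}-X_j$ satisfy $E_{j+1}=-\frac12X_{j+1}^{-1}E_j^2$, and the scalar increments satisfy the same relation. Induction gives

$$\sigma_{\min}(X_j)\ge\xi_j,\qquad\|E_j\|\le\xi_j-\xi_{j+1},\qquad j=0,\dots,k.$$

Thus $|e_{k+1}-e_k|\le\|E_k\|\le\xi_k\le2^{-k}$. $\square$

A curve with $|\tau_{k_0+1}-\tau_{k_0}|>2^{-k_0}$ therefore requires a distance from $\mathcal P$ greater than $4^{-k_0-1}$.

## 5. Discussion and outlook

Fix $\varepsilon>0$ and consider the real matrices that have only the eigenvalue $1$ and lie within $\varepsilon$ of $\mathcal P$. The iteration (1.1) converges for each of them, and their numerical ranges lie within $\varepsilon$ of $[0,1]$. Yet by Theorem 3.5 no sequence tending to zero bounds the errors on this class. In particular, no rate of convergence in Pták's sense does.

The obstruction is not limited to stagnation. From a step $k_0=(\frac12+o(1))\log_2(1/\varepsilon)$ on, every finite curve in the band of Theorem 3.5 occurs, and Proposition 4.6 shows that the constant $\frac12$ is optimal as $\varepsilon\to0$. A long history of small errors gives no protection either: the error can follow $2^{-k+\beta\sqrt k}$ for arbitrarily many steps and then equal $1$ in the next one. An extension of (1.2) must therefore use further information, such as the order of the matrix, resolvent bounds, or a sector condition as in [3].

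Two questions remain open. First, the critical value of $\beta$ lies between $1$ and $\sqrt2$, and we have not determined it. The gap comes from the factor of two in Corollary 4.4. Second, our proof gives no bound on the order of the matrices in Theorem 3.5. For $\lambda=1$ the order must exceed $2^m$, since otherwise $D_m(S)=0$ by (2.3). Proposition 2.2 suggests that much smaller matrices may suffice when the eigenvalues are not prescribed.
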